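\documentclass[jmp,amsmath,amssymb,preprint]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\moy}[1]{\left\langle #1\right\rangle}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Exact Ergodicity-Breaking Threshold for Langevin Dynamics in a High-Dimensional Superposition of Random Plane Waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the landscape in $\mathbb R^N$ formed by a harmonic well of curvature $\mu$ and $M\sim\alpha N$ plane waves with Gaussian wavevectors and amplitudes. The Langevin dynamics is started from the quenched Gibbs measure at inverse temperature $\beta$, and the limit $N\to\infty$ is taken before the long-time limit. For all $\alpha,\beta,\mu>0$ we prove that the dynamics is ergodic if and only if an explicit function of one variable, computed from a single wave, is positive. The Gibbs measure is replica symmetric throughout the ergodic phase. For every confinement, ergodicity is broken at all sufficiently low positive temperatures, and as $\mu\to\infty$ at fixed $\alpha$ this occurs at temperature $\exp[-(\frac12+o(1))\mu^2]$. When the zero of the function that appears at the transition is nondegenerate, we prove the mode-coupling exponent of the critical decay. If this transition is also discontinuous, we prove the mode-coupling exponents of both diverging time scales.
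\end{abstract}

\maketitle

\section{Introduction}

Stationary points of high-dimensional random landscapes are counted largely because their proliferation is expected to signal glassy behaviour. The standard example is
\be
{\cal V}(x)=\frac{\mu}{2}|x|^2+V(x)\;,\qquad x\in\mathbb R^N\;,
\ee
with $V$ an isotropic Gaussian field. Its annealed complexity vanishes above a finite value of $\mu$ \cite{F04}, and its dynamical glass transition has long been described in the physics literature \cite{KH93,CLD96}.

Lacroix-A-Chez-Toine, Belga Fedeli and Fyodorov \cite{LBF22} proposed instead the non-Gaussian potential
\be\label{model}
V(x)=\sum_{i=1}^M\left[u_1^{(i)}\cos(k_i\cdot x)+u_2^{(i)}\sin(k_i\cdot x)\right]=-\sum_{i=1}^MA_i\cos(k_i\cdot x+\phi_i)\;,
\ee
where the $u^{(i)}_{1,2}\sim N(0,1)$ and $k_i\sim N(0,\mathbb I/N)$ are independent and $M/N\to\alpha$. Thus the phases $\phi_i$ are uniform and $\mathbb P(A_i>t)=e^{-t^2/2}$. They found that the annealed complexity never vanishes, although it decays like $\mu^{-3}e^{-\mu^2/2}$. They asked what this means for the Gibbs measure, and whether a glassy phase survives for every $\mu$, possibly at positive temperature. The zero-temperature phase diagram was later studied by the replica method \cite{LF24}.

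The aim of this article is to determine exactly where the landscape \eqref{model} ceases to be ergodic. Let $\moy{\cdot}$ be the Gibbs average with weight $e^{-\beta{\cal V}}$ in a given realisation, and let $\E$ average over all remaining randomness. We draw $x_0$ from the Gibbs measure and run
\be
dx_t=-\beta\nabla{\cal V}(x_t)\,dt+\sqrt2\,dB_t\;.
\ee
With $x^1,x^2$ independent Gibbs samples, put
\be
G_N(t)=\frac{|x_t-x_0|^2}{2N}\;,\qquad d_{12}=\frac{|x^1-x^2|^2}{2N}\;,\qquad v=\frac1{\beta\mu}\;.
\ee
Translation invariance gives $\E\moy{d_{12}}=v$ exactly, so that $\E G_N(t)\uparrow v$ at fixed $N$. We call the dynamics {\it ergodic} if this relaxation takes a time that stays bounded with the dimension:
\be\label{erg}
\lim_{t\to\infty}\liminf_{N\to\infty}\E G_N(t)=v\;.
\ee
We call the Gibbs measure {\it replica symmetric} if $d_{12}\to v$ in probability.

The limiting dynamics turns out to be of the kind derived in physics for infinite-dimensional liquids \cite{MKZ16} and for the perceptron \cite{ABUZ18}. Its memory kernel is the force correlation of a self-consistent stochastic process, and is not a given function of the displacement. In that literature the plateau is found by assuming a separation of time scales \cite{MKZ16,MSZ20}. The critical exponents are expected to be those of mode-coupling theory \cite{Go09,SZ82}, with an exponent parameter fixed by static quantities \cite{PR13}.

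On the rigorous side, mean-field equations on finite time intervals are known for spherical spin glasses \cite{BDG06,DS20} and for gradient flows with random data \cite{CCM21}. Long-time limits are known for mode-coupling equations with a prescribed kernel \cite{GS95}. Variational formulas for the free energy of non-convex perceptrons were obtained recently \cite{OA26,CM26}, but we do not use them. Here we start from the microscopic model and its quenched Gibbs measure, and assume neither replica symmetry nor a separation of time scales.

We borrow the statistical tilt symmetry \cite{SVBO88}, the Aizenman--Sims--Starr scheme \cite{ASS03}, Panchenko's theory of the Ghirlanda--Guerra identities \cite{Pa13}, the control representation of the Parisi equation \cite{AC15}, and the resolvent method for reversible processes \cite{KV86}. The main new ingredients are a comparison with the replica symmetric solution that needs no convexity of the Parisi functional, and a second-order expansion of the memory kernel that is uniform over all relaxation spectra.

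Section \ref{sec_res} states the results. Section \ref{sec_stat} treats the Gibbs measure and Section \ref{sec_dmft} derives the limiting dynamics. Its long-time limit is found in Section \ref{sec_long} and its critical exponents in Section \ref{sec_exp}. Section \ref{sec_conc} lists open questions. Two computations are placed in Appendices \ref{app_exp} and \ref{app_lam}.

\section{Main results}\label{sec_res}

All results are expressed through a single wave. Let $A$ be distributed as $A_1$, let $\omega$ be an independent uniform angle, and let $\gamma_r$ be the centred Gaussian density of variance $r$. Define
\be
\kappa=\beta A\;,\quad w(y)=e^{\kappa\cos y}\;,\quad h=w'/w\;,\quad\rho_r=\gamma_r*w\;,\quad\ell_r=\ln\rho_r\;.
\ee
For $0\le r<v$ let $z_r$ have, given $(A,\omega)$, the density $\gamma_{v-r}(z-\omega)\rho_r(z)/\rho_v(\omega)$ on $\mathbb R$, and let $z_v=\omega$. Put $I(r)=\E\,\ell_r'(z_r)^2$, $J(r)=\E\,\ell_r'''(z_r)^2$ and
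\be\label{Phi}
\Phi(r)=\frac1r-\frac1v-\alpha\,[I(r)-I(v)]\;,\qquad 0<r\le v\;.
\ee
Since $\Phi(0^+)=\infty$ and $\Phi(v)=0$, this function has a smallest zero $r_*\in(0,v]$.

\subsection{Results on the Gibbs measure}

Let $Z=\int e^{-\beta V(x)}\gamma_v^{\otimes N}(x)\,dx$.

\begin{theorem}\label{thm_stat}
For all $\alpha,\beta,\mu>0$ one has $\limsup_N N^{-1}\E\ln Z\le\alpha\,\E\,\ell_v(\omega)$. If
\be\label{S}
\int_r^v\Phi(r')\,dr'\ge0\quad\text{for all }0<r<v\;,
\ee
then $N^{-1}\E\ln Z\to\alpha\,\E\,\ell_v(\omega)$ and the Gibbs measure is replica symmetric.
\end{theorem}

The integral in \eqref{S} plays the role of the Franz--Parisi potential \cite{FP95}.

\subsection{Results on the dynamical transition}

\begin{theorem}\label{thm_dyn}
Let $\alpha,\beta,\mu>0$.

(i) The dynamics is ergodic if and only if $\Phi>0$ on $(0,v)$. Otherwise \eqref{erg} fails along every sequence of dimensions.

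(ii) Under \eqref{S}, $G_N(t)$ converges in probability and in mean to a deterministic function $G(t)$, and $G(t)\uparrow r_*$ as $t\to\infty$.
\end{theorem}

The dynamics is therefore ergodic for $\alpha<\alpha_d$ and not for $\alpha>\alpha_d$, where
\be\label{alphad}
\frac1{\alpha_d(\beta,\mu)}=\sup_{0<r<v}\Psi(r)\;,\qquad\Psi(r)=\frac{I(r)-I(v)}{1/r-1/v}\;.
\ee
The next statement settles the dynamical form of the question in \cite{LBF22}. The transition temperature decays at the same Gaussian rate as the complexity computed there.

\begin{corollary}\label{cor}
For all $\alpha,\mu>0$ the dynamics is ergodic for all sufficiently small $\beta$, and is not ergodic for all sufficiently large $\beta$. Given $\alpha>0$ and $0<\delta<1$, if $\mu$ is large enough then it is ergodic for $\beta\le e^{(1-\delta)\mu^2/2}$ and not ergodic for $\beta\ge e^{(1+\delta)\mu^2/2}$.
\end{corollary}

\subsection{Results on the critical exponents}

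Fix $\beta,\mu$, and write $\Phi_d$ and $r_d$ for $\Phi$ and $r_*$ at $\alpha=\alpha_d$. Then $\Phi_d\ge0$ and $\Phi_d'(r_d)=0$, and \eqref{S} holds for all $\alpha\le\alpha_d$. We call the transition {\it discontinuous} if $r_d<v$, {\it continuous} if $r_d=v$, and {\it nondegenerate} if $\Phi_d''(r_d)>0$. In the nondegenerate case define $a\in(0,\frac12)$ and $b>0$ by G\"otze's relations
\be\label{gotze}
\frac{\Gamma(1-a)^2}{\Gamma(1-2a)}=\frac{\Gamma(1+b)^2}{\Gamma(1+2b)}=\frac{\alpha_dJ(r_d)}{\alpha_dJ(r_d)+\Phi_d''(r_d)}\;.
\ee

\begin{theorem}\label{thm_exp}
Suppose that the transition is nondegenerate.

(i) At $\alpha=\alpha_d$ one has $r_d-G(t)=t^{-a+o(1)}$ as $t\to\infty$.

(ii) Suppose that it is also discontinuous. Then $b<1$. Fix $r_1\in(r_d,v)$ such that $\Phi_d>0$ on $(r_d,r_1]$. As $\alpha\uparrow\alpha_d$, the times at which $G$ reaches $r_d$ and $r_1$ satisfy
\be
G^{-1}(r_d)=(\alpha_d-\alpha)^{-\frac1{2a}+o(1)}\;,\qquad G^{-1}(r_1)=(\alpha_d-\alpha)^{-\frac1{2a}-\frac1{2b}+o(1)}\;.
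\ee
\end{theorem}

Both kinds of transition occur. For fixed $v\ne2$ and small $\beta$ the transition is nondegenerate, and it is discontinuous for $v>2$ and continuous for $v<2$ (Appendix \ref{app_lam}).

\section{Solution of the static problem}\label{sec_stat}

\subsection{Preliminary identities}

The functions $w^{\pm1}$, and any fixed derivative of $\rho_r$ or $\ell_r$, are bounded by $Ce^{C\kappa}$ uniformly in $r$. This bound is integrable in $A$. In single-wave estimates we thus let constants depend on $\kappa$ in this way and average over $A$ at the end.

We have $\partial_r\ell_r=\frac12(\ell_r''+\ell_r'^2)$. The variables $z_r$ are the marginals of the diffusion $dz=\ell_r'(z)\,|dr|+dW$, started from $\omega$ at $r=v$ and run with $r$ decreasing. By It\^o's formula $d\ell'=\ell''dW$ and $d\ell''=-\ell''^2|dr|+\ell'''dW$. Hence $I$ and $J$ are smooth on $[0,v]$, and
\be\label{Ider}
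I'(r)=-\E\,\ell_r''^2\;,\qquad I''(r)=J(r)-2\,\E\,\ell_r''^3\;,\qquad\E[\ell_r''\,|\,A]\le0\;,
\ee
with all functions evaluated at $z_r$. The last inequality uses $\E[\ell_v''(\omega)|A]=0$.

The function $f(u)=\ln\int e^{-\beta V(x)}\gamma_v^{\otimes N}(x-u)\,dx$ is a stationary random field. Therefore $\E\nabla^2f=0$, $\E(\Delta f)^2=\E\|\nabla^2f\|_{\rm HS}^2$ and $\E\Delta^2f=0$. Its derivatives at $u=0$ are Gibbs cumulants. With $\tilde x=x-\moy x$ and $\tilde R_{12}=\tilde x^1\cdot\tilde x^2/N$, the three identities read
\[
\E\langle\tilde R_{11}\rangle=v\;,\quad\E(\langle\tilde R_{11}\rangle-v)^2=\E\langle\tilde R_{12}^2\rangle-\frac{v^2}N\;,\quad\E\langle(\tilde R_{11}-\langle\tilde R_{11}\rangle)^2\rangle=2\,\E\langle\tilde R_{12}^2\rangle\;.
\]
In particular
\be\label{ward}
\E\moy{d_{12}}=v\;,\qquad\E\langle(\tilde R_{11}-v)^2\rangle\le3\,\E\langle\tilde R_{12}^2\rangle\;.
\ee
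As $|\beta V|\le\sum_i\kappa_i$ with $\kappa_i=\beta A_i$, we have $\E\langle e^{|x|^2/4v}\rangle\le e^{CN}$. All moments of $|x|^2/N$ are thus bounded. Centred overlaps are linear combinations of averaged squared distances, so replica symmetry implies $\tilde R_{12}\to0$ and $\tilde R_{11}\to v$. Conversely, by \eqref{ward}, $\tilde R_{12}\to0$ implies replica symmetry.

\subsection{Cavity increments}

We modify the model in three ways, each changing $\E\ln Z$ by $o(N)$. We take $M$ to be Poisson with mean $\alpha N$. We replace $1/v$ by $1/v_N=1/v+t_0N^{-1/4}$. Finally we add $N^{3/8}\sum_{p\ge1}2^{-p}t_pg_p(x)$ to $-\beta V$, where the $g_p$ are independent centred Gaussian fields with covariance $e^{-pd_{12}}$. The parameters $t_p$, $p\ge0$, are independent and uniform on $[1,2]$. The added fields are stationary, so that $\E\moy{d_{12}}=v_N$, and the moment bounds persist by Jensen's inequality. The Efron--Stein inequality and Gaussian concentration give $\Var\ln Z\le CN$ at fixed $(t_p)$.

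We use two standard facts from \cite{Pa13}.

(P1) On average over $(t_p)$, the array $(d_{ll'})$ asymptotically satisfies the Ghirlanda--Guerra identities \cite[Theorem 3.2]{Pa13}. The proof given there uses only that the $g_p$ have constant variance and that $\ln Z$ fluctuates by $o(N^{3/4})$. Its convexity argument, applied to $t_0$, also shows that $|x|^2/N$ concentrates about its mean. One can fix $N$-dependent values of $(t_p)$ for which these errors vanish, while a given quantity bounded from below exceeds its average by at most $o(1)$ \cite[Lemma 3.3]{Pa13}.

(P2) A weakly exchangeable nonnegative definite array with constant diagonal that satisfies these identities has nonnegative entries. It is the limit in law of the arrays of finite Ruelle cascades whose one-overlap laws converge to its own \cite[Theorems 2.13--2.17]{Pa13}. Cascade averages are computed by the Parisi recursion, and are additive over independent fields \cite[Theorem 2.9]{Pa13}.

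Along a subsequence we thus have $|x|^2/N\to R$, and (P2) applies to the limiting overlaps $R-d_{ll'}$. Put
\[
\zeta(r)=\mathbb P(d_{12}>r)\;,\qquad\hat\zeta(r)=\int_0^r\zeta\;.
\]
Then $\hat\zeta$ is concave, $\hat\zeta(R)=v\le R$, and $rv/R\le\hat\zeta(r)\le r\wedge v$ on $[0,R]$. For an independent $k\sim N(0,\mathbb I/N)$, (P2) gives
\be\label{parisi}
\E\ln\langle e^{f_0(y+k\cdot x)}\rangle\to f(R,y)\;,\qquad\partial_rf=\tfrac12(f''+\zeta f'^2)\;,\quad f(0,\cdot)=f_0\;.
\ee
We need this for $f_0=\ln w$ and $f_0=\ln\gamma_\eta$. In both cases the left side is continuous in the law of the array, by polynomial approximation of the logarithm. For $\ln\gamma_\eta$, uniform integrability follows from $0\le-\ln\langle e^{-(k\cdot x)^2/2\eta}\rangle\le\langle(k\cdot x)^2\rangle/2\eta$.

Write ${\cal P}(\zeta)=\E f(R,\omega)$ when $f_0=\ln w$. For $\zeta_0={\bf 1}_{[0,v)}$ we have ${\cal P}(\zeta_0)=\E\,\ell_v(\omega)$.

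\begin{lemma}\label{lem_comp}
Let $\Xi(r)=(r\wedge v)^2/\hat\zeta(r)-r\wedge v\ge0$. Then
\be
{\cal P}(\zeta_0)-\frac12\int_0^R\Xi(r)\,|I'(r\wedge v)|\,dr\ \le\ {\cal P}(\zeta)\ \le\ {\cal P}(\zeta_0)\;.
\ee
\end{lemma}

\begin{proof}
By continuity we may take $\zeta$ to be a positive step function on $[0,R)$ with integral $v$.

In the time $t=\hat\zeta(r)\in[0,v]$, equation \eqref{parisi} becomes $\partial_tf=\frac12(\nu f''+f'^2)$ with viscosity $\nu=1/\zeta\ge1$. The choice $\nu\equiv1$ gives ${\cal P}(\zeta_0)$. For any viscosity, let $Y$ be the diffusion with generator $\frac12\nu\partial^2+f'\partial$, run downwards from $Y_v=\omega$. Linearising the equation gives
\[
\delta\,\E f(v,\omega)=\frac12\int_0^v\delta\nu(t)\,\E f''(t,Y_t)\,dt\;.
\]
Differentiating it twice gives $\frac d{dt}\E f''(t,Y_t)=\E f''(t,Y_t)^2\ge0$, and $\E f''(v,\omega)=0$ by periodicity. So $\E f''(t,Y_t)\le0$, and raising the viscosity lowers the value. This is the upper bound.

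For the lower bound return to the variable $r$. Let $dY=\zeta u_r|dr|+dW$ start from a uniform angle at $r=R$, with $u$ adapted and square integrable. It\^o's formula gives
\be\label{control}
{\cal P}(\zeta)\ge\E\ln w(Y_0)-\frac12\int_0^R\zeta\,\E u_r^2\,dr\;.
\ee
For $\zeta_0$, equality is attained by the martingale $m_r=f'(r,Y_r)$. Its variance grows at a rate $\sigma(r)$ equal to $|I'(r)|$ for $r<v$, and to $\E(\gamma_{r-v}*\ell_v'')(\omega)^2\le|I'(v)|$ for $r>v$. For $\zeta$, use the same noise and the martingale control
\[
u_R=m_R\;,\qquad du_r=\frac{r\wedge v}{\hat\zeta(r)}\,dm_r\;.
\]
Then $\int\zeta u\,dr=vm_R+\int\hat\zeta\,du=\int\zeta_0m\,dr$, so both processes end at the same point $Y_0$. The two costs in \eqref{control} differ by $\frac12\int\Xi\sigma\,dr$.
\end{proof}

Let ${\cal F}_N=\E\ln Z$ in the modified model. Since $M$ is Poisson, $N^{-1}\partial_\alpha{\cal F}_N=\E\ln\moy{w(\omega+k\cdot x)}$, which is bounded. By (P1) and Lemma \ref{lem_comp}, its average over $(t_p)$ has upper limit at most ${\cal P}(\zeta_0)$, for every $\alpha$. Integrating in $\alpha$ proves the first claim of Theorem \ref{thm_stat}. This argument applies to any sub-Gaussian law of the $\kappa_i$.

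For the lower bound we estimate ${\cal F}_N-{\cal F}_{N-1}$. Consider the intermediate system in dimension $N$ with variance $v'=v_NN/(N-1)$ and a Poisson$(\alpha(N-1))$ number of waves. Let ${\cal F}'$ and $\moy\cdot'$ be its free energy and Gibbs average, and let $(R,\zeta)$ describe a limit of it chosen as in (P1). Changing the variance and adding the missing waves gives
\[
{\cal F}_N-{\cal F}'=\E\ln\Big\langle\Big(\frac N{N-1}\Big)^{N/2}e^{-|x|^2/2Nv_N}\prod_{i\ \rm new}w_i(k_i\cdot x+\phi_i)\Big\rangle'\to\frac12-\frac R{2v}+\alpha{\cal P}(\zeta)\;.
\]
After rescaling, each slice on which the last coordinate $x^{(N)}$ is fixed is a copy of the $(N-1)$-dimensional system. Its mean log-partition function is ${\cal F}_{N-1}+o(1)$, because $N^{3/4}$ changes by $o(1)$ and $v_N$ by $O(N^{-5/4})$ from one dimension to the next. Jensen's inequality over the slices yields
\[
{\cal F}'-{\cal F}_{N-1}\ge\ln\gamma_{v+\eta}(0)-\E\ln\langle\gamma_\eta(x^{(N)})\rangle'+o(1)\;.
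\]
By rotation invariance, $x^{(N)}$ may be replaced by $k\cdot x$ in the limit. For $f_0=\ln\gamma_\eta$ the solution of \eqref{parisi} is quadratic in $y$, with $f(R,0)=-\frac12\ln(2\pi\eta)-\frac12\int_0^Rdr/(\eta+\hat\zeta)$. We add the two estimates, let $\eta\to0$, and apply Lemma \ref{lem_comp}:
\begin{align}
\liminf({\cal F}_N-{\cal F}_{N-1})&\ge\alpha{\cal P}(\zeta)+\frac12\int_0^R\Big(\frac1{\hat\zeta}-\frac1{r\wedge v}\Big)dr\nonumber\\
&\ge\alpha{\cal P}(\zeta_0)-\frac12\int_0^R\Xi(r)\,\Phi'(r\wedge v)\,dr\;.\label{incr}
\end{align}
Assume \eqref{S}. Then $\Phi'(v)\le0$, so the range $r>v$ contributes a nonnegative amount. On $[0,v]$ the function $\Xi=r^2/\hat\zeta-r$ is nonnegative, vanishes at $0$, and is convex because $\hat\zeta$ is concave. Thus $\Xi'$ is nonnegative and nondecreasing, and $-\int_0^v\Xi\Phi'=\int_0^v\Xi'\Phi$ is a positive mixture of the integrals in \eqref{S}. The right side of \eqref{incr} is therefore at least $\alpha{\cal P}(\zeta_0)$. Summing the increments, averaged over $(t_p)$, proves the convergence of the free energy.

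\subsection{Concentration of the distance}

We return to the original model and assume \eqref{S}. Replace $\kappa_i$ by $\kappa_i(1+\theta{\bf 1}_{\kappa_i\le\eta})$. The free energy per dimension is convex in $\theta$. It is asymptotically bounded above by the smooth function $\alpha\,\E\,\ell_v(\omega)$ of $\theta$, with equality at $\theta=0$. Hence the derivatives at $\theta=0$ converge:
\[
\E\big[\kappa_M{\bf 1}_{\kappa_M\le\eta}\moy{\cos(k_M\cdot x+\phi_M)}\big]\to\E\big[\kappa{\bf 1}_{\kappa\le\eta}\cos z_0\big]\;.
\]
Let $\moy\cdot_c$ be the Gibbs average without wave $M$. Expanding in $\kappa_M=\kappa$ and averaging over $(k_M,\phi_M)$, the conditional means of the two cosines are
\[
\tfrac\kappa2\big(1-\E\langle e^{-d_{12}}\rangle_c\big)+O(\kappa^2)\qquad\text{and}\qquad\tfrac\kappa2(1-e^{-v})+O(\kappa^2)\;,
\]
uniformly in $N$. Letting $\eta\to0$ shows that $\E\langle e^{-d_{12}}\rangle_c\to e^{-v}$. Since $\E\moy{d_{12}}_c=v$, strict convexity forces $d_{12}\to v$ in probability. One wave changes the Gibbs density by a factor between $e^{-2\kappa}$ and $e^{2\kappa}$, so the systems with $M$ and $M-1$ waves are replica symmetric together. This proves Theorem \ref{thm_stat}.

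\section{Mean-field equation for the dynamics}\label{sec_dmft}

\subsection{The tagged wave}

Call $G$ {\it admissible} if $G(t)=\int(1-e^{-\lambda t})\,m(d\lambda)$ for a measure $m$ on $[0,\infty)$ with mass $v$, $\int\lambda\,dm=1$ and $\int\lambda^2dm<\infty$. Put $c=v-G$. Under $\E_0$ let $(X_t,U_t)$ be the centred Gaussian process, independent of $(A,\omega)$, with
\be\label{cov}
\E_0X_tX_{t'}=c(|t-t'|)\;,\quad\E_0X_tU_{t'}=c'(|t-t'|)\;,\quad\E_0U_tU_{t'}=c''(|t-t'|)\;.
\ee
The {\it tagged wave} on $[0,T]$ is $y_t=\omega+X_t$ under the law with density ${\cal R}/\rho_v(\omega)$, where
\be\label{R}
{\cal R}=\sqrt{w(y_0)w(y_T)}\,\exp\Big(-\int_0^T\Big[\tfrac12h(y_t)U_t+\tfrac12h'(y_t)+\tfrac14h(y_t)^2\Big]dt\Big)\;.
\ee
Suppose first that $m=\sum_jc_j\delta_{\lambda_j}$ has finite support. By the formulas of Girsanov and It\^o, $y=\omega+\sum_jX_j$, where $(X_j)$ is the stationary reversible diffusion with generator
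\be\label{gen}
L=\sum_j\lambda_j\big[c_j\partial_j^2+(c_jh(y)-X_j)\partial_j\big]
\ee
and invariant density $w(y)\prod_j\gamma_{c_j}(X_j)/\rho_v(\omega)$. Here $U=-\sum_j\lambda_jX_j$.

A general $m$ is approximated by collapsing the cells of fine partitions to their barycentres, and the tagged laws then converge. Indeed, ${\cal R}$ is a continuous function of $(X,U)\in L^2[0,T]^2$ and of $X_0,X_T$, with $\ln{\cal R}\le C+C\int|U|$. Moreover, centred Gaussian laws on a Hilbert space converge when their covariances converge weakly together with their traces.

Let ${\cal M}_G(t)=\E[h(y_0)h(y_t)]-I(v)$. With $\tau$ a standard exponential variable, define for $s>0$
\be
\chi(s)=\E G(\tau/s)=\int\frac{\lambda\,m(d\lambda)}{s+\lambda}\;,\qquad Q(s)=I(v)+\E{\cal M}_G(\tau/s)\;.
\ee
For finitely supported $m$ put $\theta_j=\lambda_j/(s+\lambda_j)$ and $\xi=\sum_j\theta_jX_j$. From \eqref{gen}, $(1-L/s)(y-\xi)=y-\chi h(y)$. Gaussian integration by parts gives $\E[h(y)\xi]=\chi\,\E[\rho_v''/\rho_v](\omega)=\chi I(v)$. Hence $\E[h(y_0)(y_{\tau/s}-y_0)]=\chi(s)[Q(s)-I(v)]$, that is,
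\be\label{response}
\E[h(y_0)(y_t-y_0)]=\int_0^tG'(t-t'){\cal M}_G(t')\,dt'\;.
\ee
This extends to every admissible $G$ by approximation.

\begin{proposition}\label{prop}
Suppose that replica symmetry holds along a sequence of dimensions. Along it, $G_N(t)\to G(t)$ in probability and in mean, where $G$ is the unique admissible solution of
\be\label{dmft}
G'(t)+\frac{G(t)}v+\alpha\int_0^tG'(t-t'){\cal M}_G(t')\,dt'=1\;.
\ee
\end{proposition}

We first show that every limit point, possibly random, is admissible and solves \eqref{dmft}. We then prove uniqueness.

\subsection{Limit points are admissible}

Write $y_i=k_i\cdot x+\phi_i$. Let $F=-x/v+\sum_ik_ih_i(y_i)$ be the drift, $L_N$ the generator, $P_t$ the semigroup, and $K$ the matrix with columns $k_i$. All moments of $|F|^2/N$ are bounded. Integration by parts gives $\langle(k_i\cdot F)^2\rangle\le|k_i|^2/v+\sum_j\kappa_j(k_i\cdot k_j)^2$, so $\langle|L_NF|^2\rangle/N$ is bounded in probability.

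With probability tending to one, $\|K\|\le C$ and $\max_i\kappa_i\le C\sqrt{\ln N}$. On this event the maps $P_t\tilde x$ and $P_tF$, $t\le T$, have Lipschitz constant $e^{C\sqrt{\ln N}}=N^{o(1)}$. For two such maps put $(f,g)_x=f(x)\cdot g(x)/N$. Write $\simeq$ for equality up to a term that vanishes in probability. We claim that
\be\label{local}
(f,g)_{x_t}\simeq(f,g)_{x_0}\;,\qquad\frac{f(x_t)\cdot g(x_0)}N\simeq(P_tf,g)_{x_0}\simeq(f,P_tg)_{x_0}\;.
\ee
The first relation follows from the bound, valid for any stationary reversible diffusion of this form,
\be\label{dirichlet}
\E\big[(\psi(x_t)-\psi(x_0))^2\,\big|\,V\big]\le2t\langle|\nabla\psi|^2\rangle\;.
\ee
The second holds because, by the martingale representation, the variance of $f(x_t)\cdot g(x_0)/N$ given $V$ and $x_0$ is at most $N^{-2+o(1)}|g(x_0)|^2$. The third follows from the first two by time reversal.

Put $c_N(t)=(P_t\tilde x,\tilde x)_{x_0}$ and $e_N(t)=(P_t\tilde x,F)_{x_0}$. The bound on $L_NF$ makes them tight in $C^1[0,T]$, and $c_N'\simeq e_N$ by \eqref{local}. Along a subsequence they converge in law to $(c,c')$, with $c$ a random $C^2$ function on $[0,\infty)$. By \eqref{local} and stationarity, the normalised scalar products of $\tilde x_t,F(x_t)$ with $\tilde x_{t'},F(x_{t'})$ converge jointly to the right sides of \eqref{cov}.

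Replica symmetry gives $c(0)=v$ and $|c|\le v$. It\^o's formula for $|\tilde x_t|^2/N$ gives $c'(0)=-1$. Finally $c_N(t+t')\simeq(P_t\tilde x,P_{t'}\tilde x)_{x_0}$, so the kernel $c(t+t')$ is nonnegative definite. A bounded continuous function with this property is the Laplace transform of a positive measure on $[0,\infty)$ \cite{Wi41}. Thus the limit $G=v-c$ of $G_N$ is almost surely admissible. All of this applies equally to the system without wave $M$.

\subsection{Closure of the equation}

Remove wave $M$, with parameters $(A,k,\phi)$. Let $F_c$ be the remaining drift, and centre $\tilde x$ at $\moy x_c$. The angle $\omega=\phi+k\cdot\moy x_c$ is uniform and independent of $k$, of $A$ and of the cavity system. Put $X_t=k\cdot\tilde x_t$ and $U_t=k\cdot F_c(x_t)$.

By the formulas of Girsanov and It\^o, the full path law has density ${\cal R}_N/\moy{w(\omega+k\cdot\tilde x)}_c$ with respect to the cavity path law. Here ${\cal R}_N$ is \eqref{R} with the last two terms of the integrand multiplied by $|k|^2\to1$. By replica symmetry and a second moment computation, the denominator differs from $\rho_v(\omega)$ by a term vanishing in probability. Given the cavity system and its path, $(X,U)$ is centred Gaussian, and its covariances are the scalar products just studied. The densities have mean one, as does their limit, so they are uniformly integrable.

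It follows that $G_N$ has the same limit law in the full and cavity systems, and that, given $G$, the limit of $y_M(\cdot)$ modulo $2\pi$, together with its increments, is the tagged wave. Now multiply the identity
\[
\frac{F(x_0)\cdot(x_t-x_0)}N=-\frac{x_0\cdot(x_t-x_0)}{vN}+\frac1N\sum_ih_i(y_i(0))\,[y_i(t)-y_i(0)]
\]
by a bounded continuous function of finitely many values of $G_N$, and take expectations. The left side tends to $1-G'(t)$. The first term on the right tends to $G(t)/v$, since $\moy x\cdot(x_t-x_0)/N\simeq0$ by \eqref{dirichlet}. By symmetry the sum reduces to wave $M$, whose term is uniformly integrable by \eqref{dirichlet}. As the test function is arbitrary, \eqref{response} shows that \eqref{dmft} holds almost surely.

\subsection{Uniqueness}

Let $G_0,G_1$ be admissible solutions and put $D(t)=\int_0^t|G_1''-G_0''|$ for $t\le T$. On $[0,t]$ the first two covariances in \eqref{cov} differ by at most $CD(t)$.

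Interpolate linearly between $G_0$ and $G_1$, which preserves admissibility. By Gaussian interpolation, the derivative of ${\cal M}_G(t)$ is half the expected pairing of the difference of covariances with the second derivative of ${\cal R}\,h(y_0)h(y_t)/\rho_v(\omega)$, where ${\cal R}$ has horizon $t$. That second derivative is ${\cal R}/\rho_v(\omega)$ times a matrix of measures on $[0,t]^2$. Its $XX$ and $XU$ entries have total variation at most $C(1+\int_0^t|U|)^2$, and its $UU$ entry has a bounded density. The second moment of $U_t$ under the tagged law is bounded, so that
\[
|{\cal M}_{G_1}(t)-{\cal M}_{G_0}(t)|\le CD(t)\;.
\]
Differentiating \eqref{dmft} gives $G''+G'/v+\alpha{\cal M}_G+\alpha G''*{\cal M}_G=0$. Hence $D'\le CD$, and $D=0$. This proves Proposition \ref{prop}; convergence in mean follows from the moment bounds.

\section{Long-time behaviour}\label{sec_long}

The Laplace transform of \eqref{dmft} is $1/\chi=s+1/v+\alpha[Q-I(v)]$, or
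\be\label{main}
\Phi(\chi(s))=s+\alpha\,\big[Q(s)-I(\chi(s))\big]\;.
\ee
The last bracket is controlled by
\be\label{Sigma}
\Sigma(s)=\Var G(\tau/s)=\iint\frac s{s+\lambda+\lambda'}\,\frac\lambda{s+\lambda}\,\frac{\lambda'}{s+\lambda'}\,m(d\lambda)\,m(d\lambda')\;.
\ee

\begin{lemma}\label{lem_exp}
There is $C=C(\beta,\mu)$ such that the following holds for every admissible $G$. For all $s>0$, $Q(s)\ge I(\chi(s))$. If $\Lambda>0$, $0<\delta\le v$ and $\chi(s)-\chi(\Lambda)\le\delta$, then
\be\label{expansion}
\Big|Q(s)-I(\chi(s))-\tfrac12J(\chi(s))\,\Sigma(s)\Big|\le C\Big(\sqrt\delta\,\Sigma(s)+\frac s{\Lambda\sqrt\delta}\Big)\;.
\ee
\end{lemma}

The proof is in Appendix \ref{app_exp}. Taking $\delta=v$ and $\Lambda=1$, we obtain from \eqref{main}
\be\label{crude}
s\le\Phi(\chi(s))\le C\,[s+\Sigma(s)]\;,
\ee
uniformly for bounded $\alpha$.

\begin{proof}[Proof of Theorem \ref{thm_dyn}]
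Let $G$ solve \eqref{dmft}. As $s$ decreases from $\infty$ to $0$, $\chi(s)$ increases continuously from $0$ to $G(\infty)$. By \eqref{crude} it never meets a zero of $\Phi$. Since $G$ is bounded and monotone, $\Sigma(s)\to0$, and so $\Phi(G(\infty))=0$. Thus $G(\infty)=r_*$. With Theorem \ref{thm_stat} and Proposition \ref{prop} this proves (ii). It also proves ergodicity when $\Phi>0$ on $(0,v)$, since \eqref{S} then holds.

Conversely, suppose that \eqref{erg} holds along some sequence. Apply \eqref{dirichlet} to $\psi(x)=\tilde x\cdot\tilde x^2/N$, and note that $\E\langle|P_t\tilde x|^2\rangle/N=v-\E G_N(2t)$. This gives
\[
\E\langle|\tilde R_{12}|\rangle\le\sqrt{2tv/N}+\sqrt{v\,[v-\E G_N(2t)]}\;.
\]
So $\tilde R_{12}\to0$, and replica symmetry holds along the sequence by \eqref{ward}. Proposition \ref{prop} applies and yields $r_*=G(\infty)=v$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
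Let $W_r=1+r\ell_r''(z_r)$. Then $rW_r$ is the variance of the law proportional to $\gamma_r(y-z_r)w(y)$, and $r^2\Phi'(r)=\alpha\,\E(W_r-1)^2-1$. The dynamics is ergodic if this is negative for all $r\le v$, and is not ergodic if it is positive at $r=v$.

The Fourier series of $\rho_r$ gives $|W_r-1|\le C\kappa e^{C\kappa}$ uniformly in $r$. This proves ergodicity for small $\beta$.

Next fix a small $\eta>0$ and note that $r\kappa\le A/\mu$. If $A\le(1-\eta)\mu$, the Brascamp--Lieb and Cram\'er--Rao inequalities give $|W_r-1|\le A/(\eta\mu)$. For any $A$, integration by parts gives $0\le W_r\le2+r\kappa^2$, and $\E[W_r|A]\le1$ by \eqref{Ider}. Therefore
\[
\E(W_r-1)^2\le\frac2{\eta^2\mu^2}+\E\big[(3+\beta A^2/\mu){\bf 1}_{A>(1-\eta)\mu}\big]\;.
\]
If $(1-\eta)^2>1-\delta$, this tends to zero as $\mu\to\infty$, uniformly in $\beta\le e^{(1-\delta)\mu^2/2}$.

Finally let $1+\eta\le A/\mu\le1+2\eta$ and $r=v$. At $\omega=\pi$ the variable $u=y-\pi$ has density proportional to $\exp(-[u^2/2+(A/\mu)\cos u]/v)$, which is a symmetric double well. For $v\le v_0(\eta)$ each well carries mass at least $1/3$, at a distance from $0$ bounded above and below in terms of $\eta$. Moving $\omega$ by at most $v$ multiplies the weight by a factor between $e^{-|u|}$ and $e^{|u|}$. The variance thus stays bounded below, and
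\[
\E(W_v-1)^2\ge c(\eta)\,\beta\mu\;\mathbb P\big(1+\eta\le A/\mu\le1+2\eta\big)\;.
\]
This proves both statements on the breaking of ergodicity.
\end{proof}

\section{Critical exponents}\label{sec_exp}

We now prove Theorem \ref{thm_exp}. Put $\epsilon=\alpha_d-\alpha$ and $u(s)=\chi(s)-r_d$. We take $\epsilon=0$ in part (i) and $\epsilon>0$ small in part (ii). No constant below depends on $\epsilon$, apart from $c_2$ and $X_0$.

\subsection{Reduction to a quadratic relation}

Equation \eqref{Sigma} gives $\int_0^\infty\Sigma(s)\,ds/s\le v^2$, so that by \eqref{crude}
\be\label{escape}
\int_0^1\Phi(\chi(s))\,\frac{ds}s\le C\;.
\ee
Since $\Phi\ge\Phi_d$, for $s\le1$ the function $\chi$ crosses any range where $\Phi_d$ is bounded away from zero within a bounded interval of $\ln s$. In particular, for each $\eta>0$ there is $\Lambda>0$ with $u(\Lambda)\ge-\eta$.

Let $\varkappa=\Phi_d''(r_d)/[\alpha_dJ(r_d)]$ and fix $\varkappa_-<\varkappa<\varkappa_+$. Insert \eqref{expansion} with $\delta=2\eta$ into \eqref{main}, and expand $\Phi=\Phi_d+\epsilon[I-I(v)]$ about $r_d$. For small $\eta$ we obtain
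\be\label{quad}
\varkappa_-u^2+c\epsilon-Cs\ \le\ \Sigma\ \le\ \varkappa_+u^2+C\epsilon+Cs\qquad\text{if }s\le\Lambda\text{ and }u(s)\le\eta\;.
\ee
The function $n(p)=\Var(\tau^p)/(\E\tau^p)^2=\Gamma(1+2p)/\Gamma(1+p)^2-1$ decreases on $(-\frac12,0]$ and increases on $[0,\infty)$. Relation \eqref{gotze} says that $n(-a)=n(b)=\varkappa$. At a discontinuous transition $\varkappa<1=n(1)$ by Appendix \ref{app_lam}, so $b<1$.

We also need $u^2$ to dominate the error $Cs$. We claim that there is $C_0$ such that for each $K>0$ one can find $s_K>0$ with
\be\label{sqrt}
u(s)\le-K\sqrt s\qquad\text{for }C_0\epsilon\le s\le s_K\;.
\ee
Near $r_d$, \eqref{crude} gives $s\le C(\epsilon+u^2)$. By continuity, $u(s)\le-c\sqrt s$ for $C_0\epsilon\le s\le1$. The Laplace transform has norm $\sqrt\pi$ on $L^2(0,\infty)$. Applied to $e^{-st/2}[\chi(s)-G(t)]$, this gives
\[
\Sigma(s)\ge\frac s\pi\int_s^1\frac{[u(s)-u(p)]^2}{p^2}\,dp\;.
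\]
If $u(s)>-K\sqrt s$, the right side is at least $cs\ln(1/s)-C_Ks$. For small $s$ this contradicts \eqref{quad}, which proves \eqref{sqrt}.

\subsection{Comparison with power laws}

For $0<a'<\frac12$, $0<b'<1$, $c_1>0$ and $c_2\ge0$, consider
\[
B(t)=-c_1(1+t)^{-a'}+c_2t^{b'}\;,\qquad u_B(s)=\E B(\tau/s)\;,\qquad\Sigma_B(s)=\Var B(\tau/s)\;.
\]
Up to a constant, $G+B=\int(1-e^{-\lambda t})\,\tilde m(d\lambda)$ with $\tilde m\ge0$. Computing the covariance of $G-B$ with $G+B$ at time $\tau/s$ gives
\be\label{max}
\Sigma(s)-\Sigma_B(s)=\int\frac s{s+\lambda}\big[(u-u_B)(s)-(u-u_B)(s+\lambda)\big]\,\tilde m(d\lambda)\;.
\ee
This is a maximum principle. Suppose that $u(s)=u_B(s)$. If $u\ge u_B$ on $[s,\infty)$ then $\Sigma(s)\le\Sigma_B(s)$, and if $u\le u_B$ there then $\Sigma(s)\ge\Sigma_B(s)$.

With $X=c_1s^{a'}$ and $Y=c_2s^{-b'}$ we have $B(\tau/s)=-X(s+\tau)^{-a'}+Y\tau^{b'}$. Hence
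\be\label{form}
\Sigma_B-\varkappa_\pm u_B^2=p_1X^2+p_2XY+p_3Y^2\;.
\ee
As $s\to0$, $p_1\to\Gamma(1-a')^2[n(-a')-\varkappa_\pm]$, while $p_3=\Gamma(1+b')^2[n(b')-\varkappa_\pm]$ and $p_2$ is nonnegative and bounded. Let $X_0$ be the common value of $X$ and $Y$ where they cross, so that $\min(X,Y)\le X_0\le\max(X,Y)$. In part (i) we take $c_2=X_0=0$, and $b'$ plays no role.

\vspace{1ex}\noindent{\it Lower barrier.} Take $a'=a_-<a$ and $b'=b_-<b$, and choose $\varkappa_-$ larger than $n(-a_-)$ and $n(b_-)$. There are $p>0$ and $s_0\le\Lambda$ such that \eqref{form} is at most $-pX^2+C'X_0^2$ for $s\le s_0$. Choose $c_1$ so large that $pX^2>Cs$ on $(0,s_0]$, and that $u_B<-v$ on $[s_0,\infty)$ whenever $c_2\le1$. Then choose $c_2$ so that $C'X_0^2=c\epsilon$. Here $c,C$ are the constants in \eqref{quad}.

As $s$ decreases, a first contact of $u$ and $u_B$ with $u\le\eta$ would give $\Sigma\le\Sigma_B<\varkappa_-u^2+c\epsilon-Cs$. This contradicts \eqref{quad}. Hence $u\ge\min(u_B,\eta)$ everywhere, so that
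\be\label{lower}
u(s)\ge-Cs^{a_-}\;,\qquad u\big(c\,\epsilon^{\frac1{2a_-}}\big)\ge0\;,\qquad u\big(c\,\epsilon^{\frac1{2a_-}+\frac1{2b_-}}\big)\ge\eta\;.
\ee
The last two bounds concern part (ii) only.

\vspace{1ex}\noindent{\it Upper barrier.} Take $a'=a_+\in(a,\frac12)$ and $b'=b_+\in(b,1)$, and choose $\varkappa_+$ smaller than $n(-a_+)$ and $n(b_+)$. Now \eqref{form} is at least $p(X^2+X_0^2)$ for small $s$. Fix $K$ with $pK^2/4>C$. Put $c_1=\frac12Ks_1^{1/2-a_+}$ with $s_1$ small, and choose $c_2$ so that $pX_0^2=C\epsilon$.

For $s\ge s_1$ we have $u_B>-\min(c_1,K\sqrt s)$. If $c_1<K\sqrt{s_K}$ and $C_0\epsilon\le s_1\le s_K$, then \eqref{sqrt} and the monotonicity of $u$ give $u<u_B$ on $[s_1,\infty)$. For $s\le s_1$ we have $pX^2>Cs$, so \eqref{max} and \eqref{quad} exclude a first contact with $u_B\le\eta$. Consequently
\be\label{upper}
u(s)\le-cs^{a_+}\ \text{ for }C\epsilon^{\frac1{2a_+}}\le s\le1\;,\qquad u\big(C\epsilon^{\frac1{2a_+}+\frac1{2b_+}}\big)\le\eta\;,
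\ee
where the last bound again concerns part (ii).

\subsection{Return to the time domain}

Concavity gives $G(t)\ge\chi(1/t)$. By \eqref{lower}, $r_d-G(t)\le Ct^{-a_-}$ and $G^{-1}(r_d)\le C\epsilon^{-1/2a_-}$. By \eqref{escape}, $\chi$ passes from $r_d+\eta$ to $r_1$ while $s$ changes by a bounded factor. Hence $G^{-1}(r_1)\le C\epsilon^{-1/2a_--1/2b_-}$.

In the other direction, $\chi(s)\ge r_1\exp[-sG^{-1}(r_1)]$. Taking $\eta<r_1-r_d$, \eqref{upper} gives $G^{-1}(r_1)\ge c\,\epsilon^{-1/2a_+-1/2b_+}$. For $s$ in the range of \eqref{upper} we also have
\[
cs^{a_+}\le\E[r_d-G(\tau/s)]\le Cst^{1-a_-}+[r_d-G(t)]_+\;.
\]
Choose $s=c't^{-(1-a_-)/(1-a_+)}$ with $c'$ small and $t\ge1$. Then $r_d-G(t)\ge\frac c2s^{a_+}$ as long as $s\ge C\epsilon^{1/2a_+}$. This bounds the critical decay and $G^{-1}(r_d)$ from below. Letting $a_\pm\to a$ and $b_\pm\to b$ completes the proof of Theorem \ref{thm_exp}.

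\section{Conclusion}\label{sec_conc}

We have located the boundary of the ergodic phase of the plane-wave landscape for every density of waves, temperature and confinement. No finite confinement removes the non-ergodic phase, in line with the absence of topology trivialisation found in \cite{LBF22}. At nondegenerate points of the boundary the microscopic dynamics has the exponents of mode-coupling theory.

Several questions remain. We have not shown that \eqref{S} is necessary for replica symmetry, and where it fails we do not identify the plateau. Our description takes $N\to\infty$ first, so it says nothing about activated escape on time scales growing with $N$. Finally, the evolution after a quench lacks the reversibility on which the dynamical proofs rest.

\appendix

\section{Expansion of the memory kernel}\label{app_exp}

We prove Lemma \ref{lem_exp}. By approximation we may take $m=\sum_jc_j\delta_{\lambda_j}$, and we fix $A$. Under $\E_0$, $\omega$ is uniform and the $X_j\sim N(0,c_j)$ are independent. The expectation $\E$ carries the additional weight $w(y)/\rho_v(\omega)$. Put
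\[
[f,g]=\frac1s\sum_jc_j\lambda_j\,\partial_jf\,\partial_jg\;,\qquad{\cal E}(f,g)=\E\big(fg+[f,g]\big)\;,\qquad{\cal E}(f)={\cal E}(f,f)\;,
\]
and define ${\cal E}_0$ in the same way from $\E_0$. The two forms are comparable, and
\be\label{var}
Q(s)=\E\big[h\,(1-L/s)^{-1}h\big]=\sup_f\big\{2\,\E[h(y)f]-{\cal E}(f)\big\}\;.
\ee

\vspace{1ex}\noindent{\it First trial function.} For a set $S$ of modes, define
\[
z=\omega+\sum_S(1-\theta_j)X_j\;,\quad\xi=\sum_S\theta_jX_j\;,\quad\chi_S=\sum_Sc_j\theta_j\;,\quad\eta=\sum_Sc_j\theta_j(1-\theta_j)\;.
\]
Let $v_1=\sum_{j\notin S}c_j$ and $r=v_1+\chi_S$. Then $[z,z]=\eta$, $[z,y]=\chi_S$ and $\sigma^2:=\E_0\xi^2=\chi_S-\eta$. We take $f_0=g(z)$ with $g=\gamma_\eta*\ell_r'$.

Let $\hat z$ be $z$ plus an independent $N(0,\eta)$ variable. Under $\E_0$ and given $\omega$, the variables $\hat z-\omega$ and $y-\hat z$ are independent, with variances $v-r$ and $r$. Under $\E$, therefore, $\hat z$ has the law of $z_r$ and $\E[h(y)|\hat z,\omega]=\ell_r'(\hat z)$. So $\E[hf_0]=I(r)$. The Hermite expansion in the added variable gives $I(r)=\sum_{n\ge0}\eta^n\E g^{(n)}(z)^2/n!$, whose first two terms make up ${\cal E}(f_0)$. Hence
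\be\label{val}
2\,\E[hf_0]-{\cal E}(f_0)=I(r)+\sum_{n\ge2}\frac{\eta^n}{n!}\,\E g^{(n)}(z)^2=I(r)+\tfrac12J(r)\eta^2+O(\eta^3)\;.
\ee
Taking for $S$ the set of all modes proves $Q\ge I(\chi)$.

The bound \eqref{expansion} is trivial for $3s>\Lambda$. Assume $3s\le\Lambda$ and take $S=\{j:3\lambda_j\le\Lambda\}$. Then $\chi_S\le2[\chi(s)-\chi(\Lambda)]\le2\delta$ and $|r-\chi(s)|\le Cs/\Lambda$. Put
\[
\pi_{jk}=\frac s{s+\lambda_j+\lambda_k}\;,\qquad\Omega=\sum_{j,k\in S}\pi_{jk}\,c_jc_k\theta_j^2\theta_k^2\;.
\]
Since $\pi_{jk}=(1-\theta_j)(1-\theta_k)+\pi_{jk}\theta_j\theta_k$, equation \eqref{Sigma} gives
\be\label{split}
0\le\Sigma-(\eta^2+\Omega)\le Cs/\Lambda\;.
\ee

\vspace{1ex}\noindent{\it Second trial function.} Let $f_1=\frac12g''(z)\,q$, where
\[
q=\sum_{j,k\in S}\pi_{jk}\theta_j\theta_k(X_jX_k-c_j\delta_{jk})\;.
\]
The polynomial $\Theta=q^2+[q,q]$ has $\E_0\Theta=2\Omega$, and $\E_0\Theta^2\le C\Omega^2$ by hypercontractivity. Averaging $w(y)$ over the modes outside $S$ gives $w_1(z+\xi)$, with $w_1=\rho_{v_1}$. Put $\rho=\rho_{r-\eta}$. Then $w_1(z+\xi)-\rho(z)$ has $L^4$ norm $O(\sqrt\delta)$, so that
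\[
{\cal E}(f_1)=\tfrac14\,\E_0\big[\rho(z)g''(z)^2\,\Theta/\rho_v(\omega)\big]+O(\sqrt\delta\,\Omega)\;.
\]
At fixed $\omega$, the Gaussian covariance formula gives $|\Cov_0(\psi(z),\Theta)|\le\|\psi'\|_\infty\E_0|{\cal D}\Theta|$, where ${\cal D}=\sum_Sc_j(1-\theta_j)\partial_j$. The coefficient of $X_k$ in ${\cal D}q$ lies in $[0,2\eta\theta_k(1-\theta_k)]$. Thus ${\cal E}_0({\cal D}q)\le4\eta^3$ and $\E_0|{\cal D}\Theta|\le C\sqrt{\eta^3\Omega}$. We conclude that
\be\label{Ef1}
{\cal E}(f_1)=\tfrac12J(r)\,\Omega+O(\sqrt\delta\,\Sigma)\;.
\ee

Let ${\cal L}(f)=\E[hf]-{\cal E}(f_0+f_1,f)$. We claim that
\be\label{resid}
|{\cal L}(f)|^2\le C(\delta\Sigma+s/\Lambda)\,{\cal E}(f)\;.
\ee
This finishes the proof. Indeed, by \eqref{var} the excess of $Q$ over \eqref{val} is the squared dual norm of the functional ${\cal L}+{\cal E}(f_1,\cdot)$. By \eqref{resid} it equals ${\cal E}(f_1)+O(\sqrt\delta\,\Sigma+s/(\Lambda\sqrt\delta))$, and \eqref{val}--\eqref{Ef1} then give \eqref{expansion}.

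\vspace{1ex}\noindent{\it Proof of \eqref{resid} for $f=f(\omega,X_S)$.} We absorb $1/\rho_v(\omega)$ into $f$, so that the weight becomes $w_1(z+\xi)$. Gaussian integration by parts gives $\E[hf]-{\cal E}(f_0,f)=\E_0[Hf]$, where
\[
H=[1+\chi_Sg'(z)]\,w_1'(z+\xi)-[g(z)+\xi g'(z)-\eta g''(z)]\,w_1(z+\xi)\;.
\]
Under $\E_0$ the angle $z$ is uniform and independent of $X$. Expand $H=\sum_nH_n(z):\!\xi^n\!:/n!$ in Wick powers. The coefficients are
\[
H_n=(1+\eta g')\rho^{(n+1)}-(g-\eta g'')\rho^{(n)}-ng'\rho^{(n-1)}\;.
\]
With $g_0=\rho'/\rho$ we have $g=g_0+\eta(g_0''+g_0g_0')+O(\eta^2)$, and likewise for derivatives. Hence $H_0=O(\eta^2)$, $H_1=O(\eta)$ and $H_2=\rho g''+O(\eta)$. Up to a term of $L^2$ norm $O(\eta\sqrt\delta)$, we thus have $H=\frac12\rho g'':\!\xi^2\!:+H_{\ge3}$, where $H_{\ge3}$ collects the orders $n\ge3$.

Let $D_j=\partial_j-(1-\theta_j)\partial_z$ be the derivative in $X_j$ at fixed $z$, and let $L_X=\sum_S\lambda_j(c_jD_j^2-X_jD_j)$. For a function $\psi(z,X)$ put $\bar\psi=(1-L_X/s)^{-1}\psi$ and $\|\psi\|_X^2=\E_0[\psi\bar\psi]$. Then
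\[
\E_0[\psi f]=\E_0[\bar\psi f]+\frac1s\sum_Sc_j\lambda_j\,\E_0[D_j\bar\psi\,D_jf]\;.
\]
Replace $D_j$ by $\partial_j$, and integrate by parts the term containing $\partial_zf$. The Cauchy--Schwarz inequality and $[z,z]=\eta$ give
\begin{align}
\big|\E_0[\psi f]-{\cal E}_0(\bar\psi,f)\big|&\le2\sqrt\eta\,\|\partial_z\psi\|_X\,{\cal E}_0(f)^{1/2}\;,\label{frozen}\\
{\cal E}_0(\bar\psi)^{1/2}&\le\|\psi\|_X+\sqrt\eta\,\|\partial_z\psi\|_X\;.\nonumber
\end{align}
Under $L_X$ the autocovariance of $\xi$ is $e(t)=\sum_Sc_j\theta_j^2e^{-\lambda_jt}\le\sigma^2$, and $\E\,e(\tau/s)^2=\Omega$. Therefore
\[
\|H_{\ge3}\|_X^2=\sum_{n\ge3}\frac{\E_0H_n^2}{n!}\,\E\,e(\tau/s)^n\le\sigma^2\Omega\;\E_0(\partial_\xi^3H)^2\le C\delta\Omega\;,
\]
and the same holds for $\partial_zH_{\ge3}$. By \eqref{frozen}, this term obeys \eqref{resid}.

For $\psi=\frac12\rho g'':\!\xi^2\!:$ we have $\bar\psi=\rho(z)f_1$. By \eqref{frozen} and the bounds on $\Theta$ and $w_1-\rho$,
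\[
\E_0[\psi f]=\E_0\big[w_1\,(f_1f+[f_1,f])\big]+O(\sqrt{\delta\Omega})\,{\cal E}_0(f)^{1/2}\;.
\]
The main term cancels ${\cal E}(f_1,f)$, which proves \eqref{resid} in this case.

\vspace{1ex}\noindent{\it Proof of \eqref{resid} for general $f$.} Let $f_S=\E[f|\omega,X_S]$ and $\Delta=\Cov(h(y),f\,|\,\omega,X_S)$. The conditional law of the remaining modes is a bounded perturbation of a Gaussian law. Its Poincar\'e inequality gives
\[
\E\Delta^2\le C\sum_{j\notin S}c_j\,\E(\partial_jf)^2\le C\frac s\Lambda\,{\cal E}(f)\;.
\]
For $j\in S$ one has $\partial_jf_S=\E[\partial_jf|\omega,X_S]+\Delta$. Moreover $y_S=z+\xi$ satisfies $[y_S,y_S]\le C\Lambda\delta/s$. Hence ${\cal E}(f_S)\le C{\cal E}(f)$, and
\[
{\cal L}(f)-{\cal L}(f_S)=\E\big[\Delta\,(1+[f_0+f_1,y_S])\big]\;.
\]
Here $|[f_0,y_S]|\le C$ and $\E([f_1,y_S]^2)\le C\Lambda\delta\Omega/s$. The difference is thus at most $C(s/\Lambda+\delta\Omega)^{1/2}{\cal E}(f)^{1/2}$ in modulus, and \eqref{resid} follows.

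\section{Properties of the transition}\label{app_lam}

\noindent{\it The bound $\varkappa<1$.} Let $\alpha=\alpha_d$, $r=r_d<v$ and $g=\ell_r'$. Given $(A,\omega)$, the law of $z_r$ is reversible for
\[
{\cal A}=\partial^2+\Big(g-\frac{z-\omega}{v-r}\Big)\partial\;,
\]
and $g(z_r)$ has mean $\ell_v'(\omega)$. The Cauchy--Schwarz inequality and Bochner's identity give
\[
(\E g'^2)^2<[I(r)-I(v)]\;\E({\cal A}g)^2\;,\qquad\E({\cal A}g)^2=J(r)-\E g'^3+\frac{\E g'^2}{v-r}\;.
\]
The inequality is strict because $g$ is bounded and ${\cal A}g$ is not. The relations $\Phi_d(r)=\Phi_d'(r)=0$ say that $\alpha[I(r)-I(v)]=(v-r)/(rv)$ and $\alpha\E g'^2=r^{-2}$. Hence $\alpha(J-\E g'^3)>r^{-3}$. By \eqref{Ider}, $\Phi_d''(r)=2r^{-3}-\alpha J+2\alpha\E g'^3<\alpha J$, which is the claim.

\vspace{1ex}\noindent{\it Both kinds of transition occur.} Fix $v$ and let $\beta\to0$. Then $\beta^{-2}I(r)\to e^{-r}$ in $C^3[0,v]$. The function $\Psi$ of \eqref{alphad} therefore satisfies
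\[
\beta^{-2}\Psi(r)\to\Psi_0(r)=rve^{-v}\int_0^1e^{t(v-r)}dt\qquad\text{in }C^2[0,v]\;.
\]
Let $t$ have density proportional to $e^{t(v-r)}$ on $[0,1]$, so that $\E t\ge\frac12$ and $\Var t<\frac14$. Then $(\ln\Psi_0)'=1/r-\E t$ and $(\ln\Psi_0)''=-1/r^2+\Var t$. Every critical point of $\Psi_0$ is thus a nondegenerate maximum, and $(\ln\Psi_0)'(v)=1/v-\frac12$.

For $v>2$ the maximum is unique, interior and nondegenerate. For $v<2$ the derivative $\Psi_0'$ is positive on $(0,v]$. These properties pass to $\Psi$ for small $\beta$. Since $\Phi_d=(1/r-1/v)(1-\alpha_d\Psi)$, we have $\Phi_d''(r_d)>0$ in both cases.

\end{document}
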